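\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vv}{\mathbf{v}}

\title{Beating Average-Linkage with One Unconstrained Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Chatziafratis and Niazadeh proved that the similarity and
dissimilarity objectives for Hierarchical Clustering can be approximated within
$0.336379$ and $0.667078$, beyond the ratios $\frac13$ and $\frac23$ of
average-linkage. We give one short proof of both results, with ratios $0.398$
and $0.669$. We label the points by signs and build a random tree from the
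labels. Its expected value is a quadratic polynomial in the signs, to which
Goemans--Williamson rounding applies directly. The proof needs no spreading
constraints, bisection subroutine or degree threshold, and no case distinction
on the value of the optimum.
\end{abstract}

\section{Introduction}

Hierarchical Clustering (HC) organizes $n$ datapoints into nested clusters,
recorded by a rooted binary tree $T$ with one leaf per point. Following
\citet{dasgupta}, such a tree is judged by the number $|T_{ij}|$ of points in
the smallest cluster $T_{ij}$ containing both $i$ and $j$. For nonnegative
similarities $w_{ij}$, \citet{mw} ask to maximize
\begin{equation}
\sum_{i<j}w_{ij}\,(n-|T_{ij}|), \tag{\texttt{similarity-HC}}
\end{equation}
and for nonnegative dissimilarities, \citet{ckmm} ask to maximize
\begin{equation}
\sum_{i<j}w_{ij}\,|T_{ij}|. \tag{\texttt{dissimilarity-HC}}
\end{equation}
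A random tree has approximation ratios $\frac13$ and $\frac23$, respectively.
\citet{ccn} showed that Average-Linkage has the same worst-case ratios. Their
main result is that randomized polynomial-time algorithms can do better, namely
$0.336379$ and $0.667078$. They obtain the first ratio from a multilevel
semidefinite program (SDP) with spreading constraints, analyzed through a
factor-revealing program. They obtain the second by peeling off points of high
degree and then finding a large cut, analyzed through a charging argument.

\paragraph{Our Contributions.}
We derive both results from a single algorithm.
\begin{quote}
\emph{On every instance, one hyperplane rounding followed by a random shuffle
gives, in expectation, a $0.398$-approximation for similarity-HC and a
$0.669$-approximation for dissimilarity-HC.}
\end{quote}
The idea is to optimize the expected value of the final tree itself, as a
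function of the cut. This function is quadratic, and it already accounts for the
sizes of the two sides. Balance therefore never has to be imposed on the
relaxation or restored after rounding. It remains only to show that a good cut
exists, which takes one averaging argument per objective
(Lemmas~\ref{lem:sim} and~\ref{lem:dis}). The only outside facts we use are the
polynomial-time solvability of SDPs and the inequality \eqref{eq:gw} of
\citet{gw}.

Our algorithm differs from those of \citet{ccn}. Appendix~\ref{app}, on which
nothing else depends, also gives short analyses of theirs.

\paragraph{Further Related Work}
Better ratios are known, and we do not improve on them. For similarity-HC,
\citet{bisect} obtained $0.4246$ and \citet{aav} obtained $0.585$, both by
reduction to Max-Uncut Bisection. For dissimilarity-HC, \citet{nya} obtained
$0.74$ by reduction to Balanced Max-2-SAT, and \citet{rs} refined the peeling
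approach. The reduction of \citet{aav} is the shortest earlier argument we know.
It treats only similarity-HC, and it leaves a cardinality-constrained problem to
be solved. The subroutines behind $0.585$ and $0.74$ round the Lasserre
hierarchy \citep{abg}. Weaker bisection algorithms would suffice to beat
$\frac13$, but they too must control the balance of the rounded cut. This is the
step that we remove.

Several of our ingredients come from these works. Counting triples, cutting once
and then continuing at random, and slicing the optimal tree by cluster size all
appear in \citet{ccn}. Our two tree shapes are random versions of two of the
candidates of \citet{nya}, who also seek a set of half the points that meets
most of the weight. \citet{bisect} build a random bisection from the smallest
cluster with more than $n/2$ points, the cluster that we use in
Lemma~\ref{lem:dis}. Encoding triples in a signed Max-Cut instance goes back to
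a heuristic of \citet{sr}. \citet{cma} analyzed such encodings, followed by a
random completion, for randomly sampled constraints with a planted solution. We
show that this method gives worst-case guarantees for both HC objectives.

\section{Notations and Basics}

\paragraph{Notations.}
Let $V$ be the set of points. We assume $n\ge3$, since otherwise there is only
one tree. Put $W=\sum_{i<j}w_{ij}$, $N=(n-2)W$ and $\rho=0.8785$. We write $T^*$
for an optimal tree for the objective under discussion, and $\OPT$ for its
value. For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of
its coefficients.

\paragraph{Rounding.}
We recall the algorithm of \citet{gw} for signed weights. It rests on their
inequality
\begin{equation}\label{eq:gw}
2\theta/\pi\ \ge\ 0.87856\,(1-\cos\theta)\qquad(0\le\theta\le\pi).
\end{equation}

\begin{lemma}[\citealp{gw}]\label{lem:gw}
Let $q(x)=\sum_i c_{0i}x_i+\sum_{i<j}c_{ij}x_ix_j$ and let $P=M+q$ for a
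constant $M\ge\|q\|$. In polynomial time one can sample $x\in\{\pm1\}^V$ with
$\E[P(x)]\ge\rho\max_{\{\pm1\}^V}P$.
\end{lemma}

\begin{proof}
Maximize $M+\sum_{0\le i<j}c_{ij}\,\vv_i\cdot\vv_j$ over unit vectors
$\vv_0,\dots,\vv_n$. This SDP has value at least $\max P$. Draw a standard
Gaussian vector $\mathbf g$, and set
$y_i=\operatorname{sign}(\mathbf g\cdot\vv_i)$ and $x_i=y_0y_i$. Vectors at
angle $\theta$ get different signs with probability $\theta/\pi$, so
\eqref{eq:gw} at $\theta$ and at $\pi-\theta$ gives
\[
\E[1\pm y_iy_j]\ \ge\ 0.87856\,(1\pm\vv_i\cdot\vv_j).
\]
Choose the sign to be that of $c_{ij}$, multiply by $|c_{ij}|$, sum, and add
$M-\|q\|\ge0$. This shows that $\E[P(x)]$ is at least $0.87856$ times the value
of the vectors. The SDP optimum lies in $[M,2M]$, so solving it within
$10^{-5}M$ is enough to obtain $\rho$.
\end{proof}

\paragraph{From signs to trees.}
The \emph{caterpillar} of a list is the tree that splits off its entries one at
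a time, starting from the front. Given $x\in\{\pm1\}^V$, list the positive
points and the negative points separately, each in uniformly random order. We
form two trees:
\begin{itemize}
\item The \emph{fork} joins the caterpillars of the two lists at the root. If
one list is empty, it is the caterpillar of the other.
\item The \emph{chain} is the caterpillar of the positive list followed by the
negative list.
\end{itemize}
Let $T_\lambda(x)$ be the fork with probability $\lambda$ and the chain
otherwise. For distinct $i,j,k$, the probability that $k\notin T_{ij}$ in this
tree depends only on the three signs. Call it $p_\lambda(x_i,x_j,x_k)$. Since
$n-|T_{ij}|$ counts the points outside $T_{ij}$, the expected similarity value
of $T_\lambda(x)$ is
\[
F_\lambda(x)=\sum_{i<j}w_{ij}\sum_{k\ne i,j}p_\lambda(x_i,x_j,x_k),
\]
and its expected dissimilarity value is $nW-F_\lambda(x)$.

\begin{lemma}\label{lem:quad}
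With $Q_{ijk}=2x_ix_j-x_ix_k-x_jx_k$ and $L_{ijk}=2x_k-x_i-x_j$, we have
\begin{equation}\label{eq:p}
p_\lambda(x_i,x_j,x_k)=\frac13+\lambda\,\frac{Q_{ijk}}6
+(1-\lambda)\Big(\frac{Q_{ijk}}{24}+\frac{L_{ijk}}8\Big).
\end{equation}
Hence $F_\lambda=N/3+q$, where $q$ has the form in Lemma~\ref{lem:gw} and
$\|q\|\le2N/3$.
\end{lemma}

\begin{proof}
In a caterpillar, $k\notin T_{ij}$ exactly when $k$ precedes both $i$ and $j$.
Up to exchanging $i$ and $j$, this gives the following table, from which
\eqref{eq:p} can be read off.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
(x_i,x_j,x_k)&\text{all equal}&(+,+,-)&(-,-,+)&(+,-,+)&(+,-,-)\\\hline
p_1\ \text{(fork)}&1/3&1&1&0&0\\
p_0\ \text{(chain)}&1/3&0&1&1/2&0\\\hline
Q_{ijk}&0&4&4&-2&-2\\
L_{ijk}&0&-4&4&2&-2
\end{array}
\]
The bound on $\|q\|$ follows from $\|Q_{ijk}\|=\|L_{ijk}\|=4$ and
$\frac46=\frac4{24}+\frac48=\frac23$.
\end{proof}

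Thus Lemma~\ref{lem:gw} applies to $F_\lambda+N/3=2N/3+q$. Since $nW\ge N$, it
also applies to $nW-F_\lambda=(nW-N/3)-q$. This gives our algorithm.

\begin{algorithm}[ht]
\caption{Signs First, Shuffle Next}\label{alg}
\begin{algorithmic}[1]
\State For similarity-HC, set $\lambda=1$ and $P=F_\lambda+N/3$.
\Statex For dissimilarity-HC, set $\lambda=\frac19$ and $P=nW-F_\lambda$.
\State Sample $x$ by applying Lemma~\ref{lem:gw} to $P$.
\State Return $T_\lambda(x)$.
\end{algorithmic}
\end{algorithm}

\section{Beating Average-Linkage for Similarity-HC}

\subsection{Rounding to a fork}
For similarities the algorithm always returns the fork, so the signs simply
specify the top cut.

\begin{theorem}\label{thm:sim}
Algorithm~\ref{alg} is a randomized polynomial-time $\alpha$-approximation for
similarity-HC, with $\alpha=\frac{5\rho}6-\frac13>0.398$.
\end{theorem}

\subsection{Analysis (Proof of Theorem~\ref{thm:sim})}
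We find good signs by slicing $T^*$ at a random size and tossing a coin for each
piece.

\begin{lemma}\label{lem:sim}
$\max F_1\ge N/6+\OPT/3$.
\end{lemma}

\begin{proof}
Choose $t$ uniformly from $\{1,\dots,n-1\}$. The maximal clusters of $T^*$ with
at most $t$ points partition $V$ into \emph{blocks}. Give each block an
independent uniform sign, shared by its points. Given $t$, the mean of $x_ix_j$
is $1$ if $i$ and $j$ lie in one block, that is, if $|T^*_{ij}|\le t$, and is
$0$ otherwise. Therefore
\[
\E[x_ix_j]=\frac{n-|T^*_{ij}|}{n-1}
\qquad\text{and}\qquad
\E\sum_{k\ne i}x_ix_k\le\E[t-1]=\frac{n-2}2 .
\]
By \eqref{eq:p},
\begin{equation}\label{eq:pair}
\sum_{k\ne i,j}p_1(x_i,x_j,x_k)=\frac{n-2}3+\frac{n-1}3\,x_ix_j
-\frac16\sum_{k\ne i}x_ix_k-\frac16\sum_{k\ne j}x_jx_k .
\end{equation}
The mean of this expression is at least $(n-2)/6+(n-|T^*_{ij}|)/3$. Multiply by
$w_{ij}$ and sum.
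\end{proof}

By Lemmas~\ref{lem:gw} and~\ref{lem:sim}, and since $\OPT\le N$, the expected
value of the output is
\[
\E[F_1(x)]\ \ge\ \rho\Big(\frac N2+\frac{\OPT}3\Big)-\frac N3
\ =\ \Big(\frac\rho2-\frac13\Big)N+\frac\rho3\,\OPT
\ \ge\ \Big(\frac{5\rho}6-\frac13\Big)\OPT .
\]
This proves Theorem~\ref{thm:sim}.\qed

\section{Beating Average-Linkage for Dissimilarity-HC}

\subsection{Mixing the fork and the chain}
For dissimilarities, the fork favors pairs of opposite signs, while the chain
favors pairs of positive points. The choice $\lambda=\frac19$ treats the two
kinds equally. Indeed, the table gives
\begin{equation}\label{eq:mix}
p_{1/9}(x_i,x_j,+)+p_{1/9}(x_i,x_j,-)=
\begin{cases}
\frac13+\frac19=\frac49&\text{if }x_i=x_j=+1,\\[2pt]
\frac49+0=\frac49&\text{if }x_i\ne x_j,\\[2pt]
1+\frac13=\frac43&\text{if }x_i=x_j=-1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:dis}
Algorithm~\ref{alg} is a randomized polynomial-time $\alpha$-approximation for
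dissimilarity-HC, with $\alpha=\frac{16}{21}\rho>0.669$.
\end{theorem}

\subsection{Analysis (Proof of Theorem~\ref{thm:dis})}
Here $P=nW-F_{1/9}$. In view of \eqref{eq:mix}, we look for signs under which
pairs separated high in $T^*$ are rarely both negative.

\begin{lemma}\label{lem:dis}
$\max P\ge(8\,\OPT-nW)/9$.
\end{lemma}

\begin{proof}
Let $C$ be the smallest cluster of $T^*$ with more than $n/2$ points. Its
children $A$ and $B$ have at most $n/2$ points each. Make the points outside $C$
positive and the points of $A$ negative. Make each point of $B$ positive,
independently, with probability
\[
\beta=\frac{|C|-n/2}{|B|},\qquad\text{noting that}\quad
0<\frac{2|C|}n-1\le\beta\le1,
\]
and negative otherwise. The expected number of points of each sign is $n/2$.
Every pair satisfies
\begin{equation}\label{eq:cover}
\Prob[x_i=+1\text{ or }x_j=+1]\ \ge\ \frac{2|T^*_{ij}|}n-1 .
\end{equation}
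Indeed, if $i$ or $j$ is outside $C$, the left side is $1$. If both lie in $A$
or both in $B$, the right side is at most $0$. Otherwise $T^*_{ij}=C$ and the
left side is $\beta$.

Now condition on $x_i$ and $x_j$. By independence, the other points include at
most $n/2$ of each sign in expectation. By \eqref{eq:mix}, the conditional mean
of $n-\sum_{k\ne i,j}p_{1/9}(x_i,x_j,x_k)$ is thus at least $7n/9$ if $i$ or $j$
is positive, and at least $n/3$ otherwise. By \eqref{eq:cover}, its overall mean
is at least
\[
\frac n3+\frac{4n}9\Big(\frac{2|T^*_{ij}|}n-1\Big)=\frac{8|T^*_{ij}|-n}9 .
\]
Multiply by $w_{ij}$ and sum.
\end{proof}

Making all signs equal shows that $\max P\ge nW-N/3\ge\frac23nW$. Together with
Lemma~\ref{lem:dis},
\[
8\,\OPT\ \le\ 9\max P+nW\ \le\ \tfrac{21}2\max P .
\]
By Lemma~\ref{lem:gw}, the expected value of the output is
$\E[P(x)]\ge\frac{16}{21}\rho\,\OPT$. This proves Theorem~\ref{thm:dis}.\qed

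\section{Conclusion - Discussion}
Both objectives can be approximated better than by Average-Linkage for the same
reason. One sign per point retains enough of the optimal tree, and the value of
the signs is a quadratic polynomial that can be rounded with no side
constraints. It would be interesting to know whether more labels, or other ways
of turning labels into trees, can reach the ratios $0.585$ and $0.74$ while
keeping the optimization unconstrained.

\appendix
\section{The Original Algorithms}\label{app}
This appendix is for readers interested in the particular algorithms of
\citet{ccn}. Each is run alongside a random tree, whose expected values for the
two objectives are $N/3$ and $nW-N/3\ge\frac23nW$, and the better tree is kept.
Assume $W>0$.

\paragraph{Similarity-HC.}
Their SDP has unit vectors $\vv_i^{(t)}$ for $1\le t<n$ and maximizes
$\sum_tU_t$, where $U_t=\sum_{i<j}w_{ij}\,\vv_i^{(t)}\cdot\vv_j^{(t)}$. Its
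constraints give $0=U_1\le\dots\le U_{n-1}\le W$ and
$\sum_{k\ne i}\vv_i^{(t)}\cdot\vv_k^{(t)}\le t-1$. Assigning orthonormal vectors
to the blocks of Lemma~\ref{lem:sim} shows that its value is at least $\OPT$.
The algorithm rounds level $t=\lfloor n/2\rfloor-1$ by a hyperplane and then
splits each side recursively at random. By symmetry, its expected value given
the signs is again $F_1$. We take $n\ge6$, so that the rounded level is
nontrivial.

If $\OPT\le0.99N$, the random tree has ratio above $0.3367$. Otherwise
$(t-1)(W-U_t)\le N-\OPT\le0.01N$, and $n-2\le5(t-1)$ gives $U_t\ge0.95W$. By
\eqref{eq:pair} with inner products in place of products, the vectors give $F_1$
a value of at least $N/6+0.95N/3$. The proof of Lemma~\ref{lem:gw} then yields
$\E[F_1]\ge\rho(N/2+0.95N/3)-N/3>0.38\,\OPT$.

\paragraph{Dissimilarity-HC.}
Here we only condense their argument. The algorithm peels off the points of
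weighted degree above $2\gamma W/n$, of which there are fewer than $n/\gamma$,
and then splits the rest by a $\rho$-approximate maximum cut. Every pair
separated in these two phases has $|T_{ij}|\ge(1-1/\gamma)n$.

Take $\gamma=11$ and $\delta=0.0075$, and write $\OPT=(1-\epsilon)nW$. Let $C$
be the smallest cluster of $T^*$ with more than $(1-\delta)n$ points. The pairs
lying within a child of $C$ weigh at most $\epsilon W/\delta$ in total. The
unpeeled points outside $C$ have total degree at most $2\delta\gamma W$.
Separate the children of $C$ and place the other unpeeled points by fair coins.
Among unpeeled points, this leaves expected weight at most
$(\epsilon/\delta+\delta\gamma)W$ uncut. Hence the algorithm has ratio at least
\[
\rho\Big(1-\frac1\gamma\Big)\frac{1-\epsilon/\delta-\delta\gamma}{1-\epsilon}.
\]
This decreases in $\epsilon$ and exceeds $0.6671$ at $\epsilon=0.00062$. For
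larger $\epsilon$, the random tree has ratio at least
$\frac2{3(1-\epsilon)}>0.667078$.

\end{document}
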